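# Epiconvergence and Homeomorphisms of Subdifferentials

Claude

*Autonomous unpublished manuscript*

Let $X$ be an infinite dimensional Banach space with the same density character as its dual. We prove that proper lower semicontinuous convex functions on $X$ are slice convergent, up to additive constants, exactly when their subdifferentials are the images of the limit subdifferential under homeomorphisms of $X\times X^*$ which, with their inverses, tend to the identity uniformly on compact sets. Attouch–Wets convergence corresponds in the same way to uniform convergence on bounded sets. Completeness and the density condition are necessary for both statements. Under the same hypotheses, the ε-subdifferentials of a slice continuous family with a separable metrizable parameter space form a trivial bundle, and the Brøndsted–Rockafellar approximation can be carried out, up to an absolute constant, by a homeomorphism.

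*Keywords:* subdifferential, ε-subdifferential, slice convergence, Attouch–Wets convergence, Minty parametrization, trivial bundle.

*2020 Mathematics Subject Classification:* 49J52, 49J53, 47H05, 54B20, 57N20.

## 1. Introduction

The two standard forms of epiconvergence of convex functions on a Banach space can be read from subdifferentials. Attouch's theorem [1], extended to nonreflexive spaces by Attouch and Beer [2], matches slice convergence with Kuratowski–Painlevé convergence of the graphs. The corresponding results for Attouch–Wets convergence are in [3] and [7]. A. and M. E. Verona [22] showed that ε-subdifferentials serve the same purpose, even in incomplete spaces.

These theorems say that points of one graph can be approximated by points of another. In a Hilbert space much more is true. Minty's coordinates [17] identify every subdifferential with the space itself, so the approximation is given by homeomorphisms. Rockafellar's theorem [18] supplies such coordinates in suitably renormed reflexive spaces. However, this construction needs a surjective duality map, which no nonreflexive Banach space has.

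We show that the homeomorphisms nevertheless exist, and we determine the spaces in which they do. Since $X\times\{0\}$ and $\{0\}\times X^*$ are both subdifferentials, an obvious requirement is that $X$ and $X^*$ have the same density character. This holds for all Asplund spaces, such as $c_0$, and for other spaces, such as $\ell_1\times\ell_2(\mathfrak c)$. For infinite dimensional Banach spaces satisfying this condition we prove the following.

- A homeomorphism of $X\times X^*$ takes $X\times\{0\}$ onto any given subdifferential, and every ε-subdifferential graph is homeomorphic to $X$. The homeomorphisms can be chosen continuously along slice continuous families with a separable metrizable parameter space (Theorem 4.2).
- Up to additive constants, slice convergence and Attouch–Wets convergence are equivalent to convergence of such ambient homeomorphisms and their inverses, on compact sets and on bounded sets respectively (Theorems 4.3 and 5.4).
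- There is a homeomorphism of $\partial_\varepsilon f$ onto $\partial f$ which moves points by at most an absolute multiple of $\sqrt\varepsilon$ (Corollary 5.2).

The two convergence theorems fail in every other infinite dimensional normed space (Theorem 5.5).

The closest earlier results for nonreflexive spaces concern a single function. Veselý [23] used a parametric variational principle to prove pathwise connectedness of the domain of a subdifferential and, under a smoothness hypothesis, of its range. De Bernardi [11] obtained contractibility and extension properties of the graph under additional hypotheses.

Our analytic tool is a parametric form of the Brøndsted–Rockafellar theorem [9] for ε-subgradients [22, Proposition 2.1]. It combines Michael's selection theorem with an iteration like that of Marques Alves and Svaiter [16]. The topological method is that of Toruńczyk [19], [20], whose fibred form goes back to Toruńczyk and West [21]. We need a relative version in arbitrary density, so we prove it in Section 3. Proposition 5.1 is a metric relative of Ferry's approximation theorem [13] and uses Kwun's repetition argument [15].

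## 2. Notation and preliminary results

Except in Theorem 5.5, $X$ is an infinite dimensional real Banach space. We denote by $\Gamma(X)$ the set of proper lower semicontinuous convex functions on $X$, and by $\operatorname{dens}$ the density character. The theorems of Michael, Bartle–Graves and Dugundji used below can be found in [8].

Put $E=X\times X^*$. For $z=(x,x^*)\in E$ and $f\in\Gamma(X)$ let
$$|z|^2=\|x\|^2+\|x^*\|^2,\qquad c(z)=\langle x^*,x\rangle,\qquad r(z)=\tfrac12|z|^2+c(z),$$
$$d_f(z)=f(x)+f^*(x^*)-c(z).$$
Then $0\le r(z)\le|z|^2$. We identify operators with their graphs, so that $\partial_\varepsilon f=\{d_f\le\varepsilon\}$ and $\partial f=\partial_0f$. The inequalities of Cauchy–Schwarz and Fenchel give
$$c(v-v')\le r(v)+r(v')-\tfrac12(|v|-|v'|)^2,\tag{1}$$
$$c(z-z')\ge-d_f(z)-d_f(z').\tag{2}$$

A sequence $f_n$ is *slice convergent* to $f$ if and only if every $(x,x^*)\in E$ is the limit of a sequence $(x_n,x_n^*)$ with $f_n(x_n)\to f(x)$ and $f_n^*(x_n^*)\to f^*(x^*)$ (see [2] and [22, Proposition 3.1]). We call this a *recovery sequence*. Sets $A_n$ converge to $A$ in the *bounded Hausdorff* sense if $\operatorname{dist}(\cdot,A_n)\to\operatorname{dist}(\cdot,A)$ uniformly on bounded sets. For epigraphs this is *Attouch–Wets convergence*, which implies slice convergence.

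For the rest of this section, $T$ is metrizable, $t\mapsto f_t\in\Gamma(X)$ is slice continuous, and $\varepsilon:T\to[0,\infty)$ is continuous. Write $d_t=d_{f_t}$. Fenchel's inequality, applied along recovery sequences, shows that $d_t(z)$ is jointly lower semicontinuous.

For $w\in E$, the function
$$\Phi_{t,w}(y)=d_t(y)+r(y-w)$$
is nonnegative, lower semicontinuous and *convex* in $y$. By (1) and (2),
$$(|y-w|-|y'-w|)^2\le2\Phi_{t,w}(y)+2\Phi_{t,w}(y').\tag{3}$$

For $\lambda>0$ put
$$I_\lambda(t,w)=\inf_y\Big\{d_t(y)+c(y-w)+\frac\lambda2|y-w|^2\Big\}.$$
Fenchel duality gives $\inf(f+\frac\lambda2\|\cdot\|^2)=-\inf(f^*+\frac1{2\lambda}\|\cdot\|^2)$. Translating $w$ to the origin, we obtain $I_\lambda=-I_{1/\lambda}$. Recovery sequences show that every $I_\lambda$ is upper semicontinuous. Therefore
$$I_\lambda\text{ is continuous on }T\times E,\qquad\inf\Phi_{t,w}=I_1(t,w)=0.\tag{4}$$

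We use Michael's theorem in the following form.

**(M)** *Let $w:T\to E$ and $a:T\to\mathbb R$ be continuous, and let $G\subset T\times E$ be open with convex fibres $G_t$. If each $G_t$ contains a point where $\Phi_{t,w(t)}<a(t)$, then there is a continuous $y:T\to E$ with $y(t)\in\overline{G_t}$ and $\Phi_{t,w(t)}(y(t))\le a(t)$.*

Indeed, the sets $G_t\cap\{\Phi_{t,w(t)}<a(t)\}$ are convex, and recovery sequences show that they depend lower semicontinuously on $t$. Here and in the next lemma, $T$ can be replaced by any metrizable space mapped continuously into it.

**Lemma 2.1.** *Let $w:T\to E$ be continuous and $\beta:T\to(0,\infty)$ lower semicontinuous. Suppose that for each $t$ some $y_1$ satisfies*
$$|y_1-w(t)|\le\beta(t),\qquad\Phi_{t,w(t)}(y_1)\le\varepsilon(t)+\beta(t)^2.$$
*(This holds if $d_t(w(t))\le\varepsilon(t)+\beta(t)^2$.) Then there is a continuous $y$ with $y(t)\in\partial_{\varepsilon(t)}f_t$ and $|y-w|\le4\beta$.*

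**Proof.** Choose a continuous $\beta_1$ with $0<\beta_1\le\min\{1,\beta/6\}$. Fix $t$, and use (4) to find $y_0$ with $\Phi(y_0)<\beta_1^2$. By (3),
$$|y_0-w|\le\beta+\sqrt{3(\varepsilon+\beta^2)}.$$
Let $\theta=\beta^2/(\varepsilon+\beta^2)$. The point $(1-\theta)y_1+\theta y_0$ is at distance less than $3\beta$ from $w$, and $\Phi<\varepsilon+\beta_1^2$ there. Thus (M) gives a continuous $w_1$ with $|w_1-w|\le3\beta$ and $d_t(w_1)\le\varepsilon+\beta_1^2$.

Put $\beta_n=2^{1-n}\beta_1$. Repeating the argument, we obtain continuous maps $w_n$ with $d_t(w_n)\le\varepsilon+\beta_n^2$ and $|w_{n+1}-w_n|\le3\beta_n$. Their uniform limit is the required map. □

In particular,
$$\operatorname{dist}(z,\partial f)\le4\sqrt{d_f(z)}.\tag{5}$$

**Definition 2.2.** A closed set $Y\subset T\times E$ with nonempty fibres $Y_t$ is *admissible* if it has the following two properties.

**(R)** There is a continuous map $(t,w)\mapsto R_tw\in Y_t$ on $T\times E$ with $|R_tw-w|\le8\operatorname{dist}(w,Y_t)$.

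**(P)** There is a continuous map $\Psi:Y\times B_{X^*}\times(0,1]\to E$ such that $(a,a^*)=\Psi((t,z),u^*,\eta)$ satisfies $z+(a,a^*)\in Y_t$ and
$$\|a\|^2+\|a^*-u^*\|^2\le2\langle u^*,a\rangle+\eta.\tag{6}$$

Note that $|R_tw-z|\le9|w-z|$ for $z\in Y_t$. Also, (6) implies $|(a,a^*)|\le3\delta$ whenever $\|u^*\|\le\delta$ and $\eta\le\delta^2$. The whole space $T\times E$ is admissible, with $\Psi=(0,u^*)$.

**Proposition 2.3.** *The set $Y=\{(t,z):z\in\partial_{\varepsilon(t)}f_t\}$ is admissible.*

**Proof.** The set is closed, and its fibres are nonempty by (5).

(R) Let $D(t,w)$ be the lower semicontinuous hull of $\operatorname{dist}(w,Y_t)$. It is positive outside $Y$. Testing $I_\lambda$ at points of $Y_t$ and using (4), we get
$$I_\lambda\le\varepsilon+\lambda D^2\qquad(\lambda\ge1).\tag{7}$$

Fix $(t,w)\notin Y$. We claim that some $y_1$ satisfies $|y_1-w|\le2D$ and $\Phi(y_1)\le\varepsilon+2D^2$. Otherwise, separation of convex sets in the plane gives $\theta\in[0,1]$ with
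$$\theta\Phi(y)+\tfrac12(1-\theta)|y-w|^2\ge\theta\varepsilon+2D^2\qquad(y\in\operatorname{dom}\Phi).$$
If $\theta>0$, this contradicts (7) for $\lambda=1/\theta$. If $\theta=0$, it gives $I_\lambda\ge2(\lambda-1)D^2$, which contradicts (7) for large $\lambda$.

Lemma 2.1 with $\beta=2D$ now defines $R$ outside $Y$. On $Y$ put $R_tw=w$. Recovery sequences and Lemma 2.1 show that $\operatorname{dist}(w,Y_t)\to0$ as $(t,w)$ approaches a point of $Y$. Hence $R$ is continuous.

(P) Let $z=(x,x^*)\in Y_t$, $w=z+(0,u^*)$ and $\beta=\eta/100$. For $y=z+(a,a^*)$ consider the convex function
$$N(y)=r(y-w)-c(y-z)=\tfrac12\|a\|^2+\tfrac12\|a^*-u^*\|^2-\langle u^*,a\rangle.$$
Let $g=\max\{f_t,\ f_t(x)+\langle x^*,\cdot-x\rangle\}$. Then $z\in\partial g$ and $f_t\le g\le f_t+\varepsilon$, so $d_t\le d_g+\varepsilon$. By (4) there is a point $y$ with $d_g(y)+r(y-w)<\beta^2$. It satisfies $\Phi_{t,w}(y)<\varepsilon+\beta^2$ and, by (2), $N(y)<\beta^2$.

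By (M) we can therefore choose $y$ continuously in $(t,z,u^*,\eta)$ so that $d_t(y)\le\varepsilon+\beta^2$ and $N(y)\le\beta^2$. In particular $|y-z|\le3$. Lemma 2.1 moves $y$ continuously into $Y_t$, by at most $4\beta$. Since $N$ is $6$-Lipschitz on the ball of radius $4$ about $z$, the new point satisfies $N\le25\beta<\eta/2$. □

## 3. Triviality of admissible sets

From now until Theorem 5.5 we assume that
$$\operatorname{dens}X=\operatorname{dens}X^*=\kappa,$$
and that $T$ is a separable metric space. Let $H=\ell_2(\kappa)$, with closed unit ball $B$ and unit sphere $S$. We need two classical facts.

**(H1)** Every infinite dimensional Banach space of density $\kappa$ is homeomorphic to $H$ [20].

**(H2)** There is a homeomorphism $B\to H\times H\times H$ taking $S\cup\{0\}$ into $H\times\{0\}\times\{0\}$. Indeed, $B$ is homeomorphic to $H$, the set $S\cup\{0\}$ is a $Z$-set in $B$, and such sets are $H$-deficient (see [8], [10]).

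A *space over $T$* is a subset of $T\times F$, where $F$ is a Banach space of density at most $\kappa$. It carries the sum metric $\rho$, and is called *closed* if it is closed in $T\times F$. Maps between such spaces are continuous and preserve the coordinate $t$, which we usually omit.

A *gauge* is a $1$-Lipschitz function with values in $(0,1]$. Every function which is locally bounded below by positive constants majorizes a gauge. For a gauge $\delta$ and a constant $C$,
$$\rho(z_j',z_j)\le C\delta(z_j)\ \text{ and }\ z_j'\text{ converges}\quad\Longrightarrow\quad\inf_j\delta(z_j)>0.\tag{8}$$

A map $e':M\to Y$ is *$\delta$-close* to $e$ if $\rho(e'm,em)\le\delta(em)$ for all $m$. As $\delta$ runs over the gauges on $Y$, this defines the limitation topology, to which all approximations refer. Closeness is symmetric and transitive up to constant factors in small gauges. Composition with a fixed map, on either side, is continuous.

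We say that $e$ *separates* a set $P\subset M\times M$ if there is no sequence $(m_j,m_j')\in P$ for which $em_j$ and $em_j'$ have a common limit. Equivalently, $\rho(em,em')\ge\gamma(em)$ on $P$ for some gauge $\gamma$. Every map $\gamma/4$-close to $e$ then separates $P$, so this is an open condition.

For a gauge $\eta$ on $M$ put $P_\eta=\{(m,m'):\rho(m,m')>\eta(m)\}$. If $M$ is closed and $e$ separates every $P_{1/n}$, then $e$ is a closed embedding, because a sequence with convergent image is Cauchy and its $T$-coordinates converge.

A closed set $A\subset Y$ is *thin* if the identity of $Y$ can be approximated by maps $\phi$ with $\overline{\phi(Y)}\cap A=\emptyset$. The condition $\overline{e(M)}\cap A=\emptyset$ is open, so finite unions of thin sets are thin.

**Lemma 3.1.** *Let $Y$ be a closed space over $T$.*

(a) *Let $\mathcal A$ be a set of maps $M\to Y$, and let $\mathcal U_n$ be open sets with $\mathcal U_n\cap\mathcal A$ dense in $\mathcal A$. Every member of $\mathcal A$ can be approximated by members of $\bigcap\mathcal U_n$ which are uniform limits of members of $\mathcal A$.*

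(b) *Let $M$ be closed, $q:M\to Y$ surjective, and $\mathcal G$ a group of homeomorphisms of $M$. Suppose that, for every gauge $\eta$, the map $q$ can be approximated by maps $qg$, $g\in\mathcal G$, which separate $P_\eta$. Then $q$ can be approximated by homeomorphisms which are uniform limits of maps $qg$, $g\in\mathcal G$.*

**Proof.** (a) Choose successively $e_n\in\mathcal A$ and gauges $\delta_n\le2^{-n}$ so that the set of maps $\delta_n$-close to $e_n$ lies in $\mathcal U_n$ and in the preceding neighbourhood. The $e_n$ converge uniformly, and their limit lies in all these sets.

(b) Given $g_0\in\mathcal G$ and $n$, choose $\eta$ with $(g_0\times g_0)P_{1/n}\subset P_\eta$. The hypothesis then approximates $qg_0$ by maps $qgg_0$ separating $P_{1/n}$. By (a), $q$ is approximated by closed embeddings which are uniform limits of the surjections $qg$. Such an embedding has dense image, so it is onto. □

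In the next four lemmas $Y$ is admissible.

**Lemma 3.2.** *For every gauge $\delta$ on $Y$ there is a map $\phi:Y\times[0,\infty)\to Y$ such that $\rho(\phi(z,s),z)\le3\delta(z)$, and $\phi(z_j,s_j)$ never converges when $s_j\to\infty$.*

**Proof.** If $u_n^*$ is a weak\* null sequence of unit vectors and $F\subset X^*$ is finite dimensional, then
$$\liminf\operatorname{dist}(u_n^*,F)\ge1/2.\tag{9}$$
Otherwise, by compactness, $\|u_n^*-v\|\le\theta<1/2$ along a subsequence, for a fixed $v\in F$. Then $\|v\|\le\theta$ and $1\le2\theta$.

Such a sequence exists by the Josefson–Nissenzweig theorem [12]. By (9), we may assume that the segments joining consecutive terms stay uniformly away from $0$. Normalizing this polygon gives a continuous curve $u^*(k)$, $k\ge0$, of unit vectors which is weak\* null at infinity.

Let $V$ be its closed span, and let $V_0\subset V_1\subset\cdots$ be finite dimensional subspaces with union dense in $V$. The Bartle–Graves theorem gives a continuous $Q:X^*\to V$ with $Q(x^*+v)=Qx^*+v$ for $v\in V$. For $z=(x,x^*)$, the conditions
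$$k\ge s,\qquad|\langle u^*(k),x\rangle|\le\frac1{1+s},\qquad\operatorname{dist}\big(Qx^*+\delta(z)u^*(k),V_{\lfloor s\rfloor}\big)\ge\frac{\delta(z)}3$$
hold for all large $k$, locally uniformly in $(z,s)$, by (9). A partition of unity gives a continuous $k=k(z,s)$ satisfying them. Put
$$\phi(z,s)=z+\Psi\big(z,\delta(z)u^*(k),\delta(z)^2/(1+s)\big).$$

Suppose that $s_j\to\infty$ and that $\phi(z_j,s_j)=z_j+(a_j,a_j^*)$ converges. Then $\langle u^*(k_j),x_j+a_j\rangle\to0$, and hence $\langle u^*(k_j),a_j\rangle\to0$. By (6), the sequence $x_j^*+\delta(z_j)u^*(k_j)$ converges. Applying $Q$ and using the third condition, we get $\delta(z_j)\to0$. This contradicts (8). □

**Lemma 3.3.** *For $\alpha<\kappa$, let $C_\alpha$ be closed in $T\times K_\alpha$, with $K_\alpha$ compact metric, and let $e_\alpha:C_\alpha\to Y$ be a map. For every gauge $\delta$ there are maps $\phi_\alpha:Y\to Y$, $3\delta$-close to the identity, such that the sets $\phi_\alpha e_\alpha(C_\alpha)$ form a discrete family.*

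**Proof.** We choose the maps by induction.

Suppose first that $\kappa=\aleph_0$, and let $L$ be the union of the images constructed before step $n$. Any sequence in $L$ with convergent $T$-coordinates has a subsequence converging in $L$. Thus the map $\phi$ of Lemma 3.2 avoids $L$ for all large $s$, locally uniformly in $t$. Put $\phi_n(z)=\phi(z,s_n(t))$, where $s_n\ge n$ is continuous and large enough. The resulting images are closed, disjoint and locally finite.

Suppose now that $\kappa>\aleph_0$. Each $C_\alpha$ is separable. Hence some closed subspace $Z=X_0\times F\subset E$ of density less than $\kappa$ contains the $E$-coordinates of $e_\alpha(C_\alpha)$ and of all earlier images.

The space $X_0^\perp=(X/X_0)^*$ has density at least $\kappa$. It therefore contains a unit vector $u^*$ with $\operatorname{dist}(u^*,F)\ge1/3$. Otherwise its unit sphere would have a $2/3$-net of cardinality less than $\kappa$, contrary to Riesz's lemma. Put
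$$\phi_\alpha(z)=z+\Psi\big(z,\delta(z)u^*,\delta(z)^2/40\big).$$
If $z\in e_\alpha(C_\alpha)$, then $\operatorname{dist}(\phi_\alpha(z),Z)\ge\delta(z)/40$, since otherwise (6) would give $(\frac13-\frac1{40})^2\le\frac3{40}$. Together with (8), this proves discreteness. □

**Lemma 3.4.** *Every map from a closed space $M$ over $T$ into $Y$ can be approximated by closed embeddings with thin image.*

**Proof.** *Step 1.* Let $\Sigma\subset\ell_1(\kappa)$ be a simplicial complex whose vertices are unit basis vectors. Let $\Sigma_i$ consist of the points of $T\times\Sigma$ whose support has at most $i$ elements. Let $Q_{ij}\subset\Sigma_i\times\Sigma_j$ consist of the pairs with disjoint supports. We show, by induction on $i+j$, that the maps $T\times\Sigma\to Y$ separating $Q_{ij}$ are dense.

This is trivial if $ij=0$. Otherwise we may start with a map $e$ and a gauge $\gamma$ such that $\rho(em,em')\ge\gamma(em)$ on $Q_{i-1,j}\cup Q_{i,j-1}$ and on the reversed pairs. For $l\in\{i,j\}$, let $O_l$ be the set of $m$ for which some $m_0\in\Sigma_{l-1}$ satisfies
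$$\operatorname{supp}m_0\subset\operatorname{supp}m,\qquad\rho(em,em_0)<\gamma(em_0)/2.$$
This is an open neighbourhood of $\Sigma_{l-1}$. If $(m,m')\in Q_{ij}$ and $m\in O_i$, then $\rho(em,em')\ge\gamma(em)/3$. The case $m'\in O_j$ is symmetric. So $e$, and every map near it, separates these pairs.

On the closed set $(\Sigma_i\setminus O_i)\cup(\Sigma_j\setminus O_j)$ the support is locally constant. This set therefore splits into a discrete family of closed sets $C_\sigma\subset T\times\sigma$, indexed by simplices. Each remaining pair lies in two different members of the family.

Take maps $\phi_\sigma$ from Lemma 3.3, and Urysohn functions $\theta_\sigma$ which equal $1$ on $C_\sigma$ and have discrete supports. On these supports replace $e$ by $R((1-\theta_\sigma)e+\theta_\sigma\phi_\sigma e)$. This arbitrarily small change separates $Q_{ij}$.

*Step 2.* Let $M$ be any space over $T$. We approximate a given $e:M\to Y$ by maps separating $P_{1/n}$.

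Fix a gauge $\delta$. Choose a locally finite partition of unity $(\lambda_i)$ with supports of diameter at most $1/n$, and points $z_i\in E$ with $|z_i-em|\le\delta(em)$ whenever $\lambda_i(m)>0$. Let $b$ be a continuous function on $M$ bounding the multiplicity of this partition. Refine it to
$$\lambda_{i,k}=\lambda_i\max\{0,1-|b-k|\},\qquad k=0,1,\dots$$
Let $\Sigma$ be the nerve of the new partition and $\nu:M\to T\times\Sigma$ the canonical map. The formulas
$$e_1(t,p)=R_t\sum p_{i,k}z_i,\qquad N(p)=\sum2(k+1)p_{i,k}$$
define continuous maps, since the coefficients are bounded on each star. Moreover, $e_1\nu$ is $9\delta$-close to $e$, and $N(p)$ bounds the size of $\operatorname{supp}p$.

Let $e_2=\phi(e_1,N)$, with $\phi$ from Lemma 3.2. Then $N$ is bounded on the $e_2$-preimage of some neighbourhood of each point. Hence $\gamma\circ e_2\le1/N$ for some gauge $\gamma$.

By Step 1 and Lemma 3.1(a), $e_2$ can be approximated by a $\gamma$-close map $e_3$ separating all $Q_{ij}$. Since $\gamma\circ e_3\le2/N$, supports have bounded size along any sequence with convergent $e_3$-image. So $e_3$ separates all pairs with disjoint supports, and $e_3\nu$ separates $P_{1/n}$.

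*Step 3.* Let $M'$ be the disjoint union of $M$ and $Y\times(0,1]$, placed at distance at least $2$. Let $\mathcal A$ consist of the maps $e:M'\to Y$ such that $e(z,s)=z$ for all $s$ below some positive constant. Every map on $M$ extends to a member of $\mathcal A$.

By Step 2 and the cutoff used in Step 1, a dense subset of $\mathcal A$ separates those pairs of $P_{1/n}$ which lie in $M\cup(Y\times[1/n,1])$. Lemma 3.1(a) gives an approximation $e$ which does so for all $n$, and for which $e(z,s)\to z$ uniformly as $s\to0$. Its restriction to $M$ is a closed embedding.

Choose a continuous increasing $\omega:(0,1]\to(0,1]$ with $\rho(e(z,\omega(\tau)),z)\le\tau$. For a gauge $\delta$, the map $z\mapsto e(z,\omega(\delta(z)))$ is $\delta$-close to the identity. If its values at points $z_j$ converged to a point of $e(M)$, separation would force $\delta(z_j)\to0$, contrary to (8). Thus $e(M)$ is thin. □

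Let $\Lambda$ be the Banach space of sequences $v=(v_i)_{i\ge0}$ in $E$ with $2^i|v_i|\to0$, normed by $\|v\|=\max2^i|v_i|$. The next lemma is a form of Toruńczyk's factor theorem [19].

**Lemma 3.5.** *The formulas*
$$s_0=z+v_0,\qquad s_{i+1}=z+v_{i+1}-R(z+v_i)$$
*define a homeomorphism $(z,v)\mapsto s$ of $Y\times\Lambda$ onto $T\times\Lambda$.*

**Proof.** We have
$$|s_{i+1}|\le|v_{i+1}|+9|v_i|.\tag{10}$$
Conversely, given $s\in\Lambda$, put $w_0=s_0$ and $w_{i+1}=Rw_i+s_{i+1}$. For $i\ge1$ we have $\operatorname{dist}(w_i,Y_t)\le|s_i|$, so $|w_{i+1}-w_i|\le8|s_i|+|s_{i+1}|$. Hence $w_i$ converges to some $z\in Y_t$, and $v_i=w_i-z$ satisfies
$$|v_i|\le9\sum_{j\ge i}|s_j|\qquad(i\ge1).\tag{11}$$
The two constructions are mutually inverse. Their coordinates are continuous, and (10) and (11) control the tails, so both are continuous. □

**Lemma 3.6.** (a) *If $j$ is a homeomorphism between closed subsets of $T\times H$, then $(u,0)\mapsto(ju,0)$ extends to a homeomorphism of $T\times H\times H$.*

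(b) *Let $C$ be a closed space over $T$, and let $\Theta:C\times[0,1]\to T\times H\times\{0\}$ be a closed embedding. For $k\in C$, let $O_k\subset T\times H\times H$ be an open set containing the track $\Theta(\{k\}\times[0,1])$. Then there is a homeomorphism $g$ of $T\times H\times H$ with $g\Theta(k,0)=\Theta(k,1)$ for all $k$, such that $m$ and $gm$ lie in a common $O_k$ whenever $gm\ne m$.*

**Proof.** (a) This is Klee's argument [14]. By Dugundji's theorem, $j$ and $j^{-1}$ extend to maps $J$ and $J'$ on $T\times H$. Take
$$(u,v)\mapsto\big(v+Ju,\ u-J'(v+Ju)\big).$$

(b) By (a) and (H1), we may assume that $C$ is closed in $T\times H$, that the ambient space is $T\times H\times\mathbb R$, and that $\Theta$ is the inclusion. There are an open set $U\supset C$ and a continuous $\tau>0$ on $U$ such that each segment $\{u\}\times[-\tau(u),1+\tau(u)]$ lies in some $O_k$. Take a Urysohn function $\theta$ equal to $1$ on $C$ and supported in $U$. Let $g$ act piecewise linearly on each segment, fixing its ends and sending $0$ to $\theta(u)$, and let $g$ be the identity elsewhere. □

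We now come to the main result of this section. The centre of $B$ is denoted by $o$.

**Theorem 3.7.** *Let $Y$ be admissible and $A_0\subset Y$ thin, possibly empty. The projection $\pi:Y\times B\to Y$ can be approximated by homeomorphisms which send $(a,o)$ to $a$ for all $a\in A_0$. In particular, $Y$ is homeomorphic to $T\times H$ over $T$.*

**Proof.** The last assertion follows from the first by Lemma 3.5, (H1) and (H2).

Put $M=Y\times B$ and $K=Y\times S$. For $k=(y,v)\in K$ and $\lambda\in[0,1]$, write $[k,\lambda]=(y,\lambda v)$. A homeomorphism of the form $[k,\lambda]\mapsto[k,\sigma_k(\lambda)]$ will be called *radial*.

*Step 1: moving $K$.* By (H1) and (H2), we identify $B$ with $H\times H'\times H$, where $H'=E\times H\times\mathbb R^2$, so that $S$ and $o$ lie in the first factor. Lemma 3.5 identifies $Y\times H\times H'$ with $T\times H$, so Lemma 3.6 applies in $M$.

Let $e:K\to Y$ be close to $\pi$. With $\bar s=\min\{2s,1\}$, define
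$$\Theta(k,s)=\Big(R\big((1-\bar s)y+\bar s\,e(k)\big),\ (1-s)v+so,\ s(1-s)(y,v,1,s),\ 0\Big).$$
Suppose that $\Theta(k_j,s_j)$ converges and $s_j\to s$. Then $k_j$ converges: this follows from the first two coordinates if $s=0$, and from the third if $0<s<1$. If $e$ is a closed embedding, it also follows from the first coordinate when $s=1$. The same coordinates prove injectivity.

Thus $\Theta$ is always a closed embedding on $K\times[0,1/2]$, and this part of its image misses $Y\times\{o\}$. If $e$ is a closed embedding, then so is $\Theta$ on $K\times[0,1]$, and its image meets $Y\times\{o\}$ only in $e(K)\times\{o\}$. The tracks have arbitrarily small projections when $e$ is close enough to $\pi$. Lemma 3.6(b) then gives homeomorphisms $g$ with $\pi g$ arbitrarily close to $\pi$.

*Step 2: collapsing over a thin set.* Let $A\subset Y$ be nonempty and thin, and put
$$W=\{(y,v)\in Y\times H:\|v\|\le\rho(y,A)\},\qquad q(y,v)=(y,\rho(y,A)v).$$
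We show that $q:M\to W$ can be approximated by homeomorphisms $\chi$ with $\chi(y,o)=(y,0)$. We use Lemma 3.1(b), for the group fixing $Y\times\{o\}$ pointwise.

Given gauges $\eta$ on $M$ and $\gamma$ on $W$, let
$$\delta(y)=\tfrac1{100}\min\{\eta(y,o),\gamma(y,0)\},\qquad U_i=\{y:\rho(y,A)<i\delta(y)\}.$$
Take $\phi$ very close to the identity with $\overline{\phi(Y)}\cap A=\emptyset$. Apply Step 1 to $e=\phi\pi$, on the interval $[0,1/2]$ and on the part of $K$ over $\overline{U_2}$.

We obtain $g$ which fixes $Y\times\{o\}$, is the identity outside $\pi^{-1}(U_3)$, and has $\pi g$ $\delta$-close to $\pi$. The closure of $\pi g(K)$ misses $A$. For the part of $K$ over $\overline{U_2}$ this follows from the choice of $\phi$, and for the rest from (8).

Choose an open $U\supset A$ with $\overline U\subset U_1\setminus\pi g(K)$. The closed set $L=(\pi g)^{-1}(\overline U)$ misses $K$ and lies over $U_3$. Its points $[k,\lambda]$ satisfy
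$$\lambda\le\lambda_0(k):=1-\tfrac12\min\{1,\rho(k,L)\}<1.$$
Let $\theta$ be a Urysohn function equal to $1$ on $U_3$ and to $0$ outside $U_4$. Let $\sigma$ be the piecewise linear radial homeomorphism taking $\lambda_0(k)$ to $(1-\theta(y))\lambda_0(k)+\theta(y)\delta(y)$. Then $\sigma(L)\subset\{\|v\|\le\delta(y)\}$.

The map $qg\sigma^{-1}$ differs from $q$ only over $U_4$, and there by at most $10\delta$. It is therefore $\gamma$-close to $q$. Suppose that its values at $m_j$ and $m_j'$ have a common limit. If this limit does not lie over $A$, then $m_j$ and $m_j'$ have a common limit. If it is $(a,0)$ with $a\in A$, then both points eventually lie in $\sigma(L)$, within $3\delta(a)$ of $(a,o)$. In both cases $(m_j,m_j')\notin P_\eta$ for large $j$. So Lemma 3.1(b) applies.

*Step 3: shrinking all fibres.* We verify the hypothesis of Lemma 3.1(b) for $\pi$ and the group $\mathcal G$ fixing $A_0\times\{o\}$ pointwise. Fix a gauge $\eta$ on $M$, and put
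$$\delta(y)=\eta(y,o)/100,\qquad\tau(k)=\min_\lambda\eta[k,\lambda]/100\le\delta(y).$$

By Lemma 3.4 and the thinness of $A_0$, there is a closed embedding $e:K\to Y$ close to $\pi$ whose image $A$ is thin and misses $A_0$. Step 1 gives $g\in\mathcal G$ with $g(k)=(e(k),o)$. Take $\chi$ from Step 2, let $p:W\to Y$ be the projection, and put $\psi=p\chi g$. This map can be made arbitrarily close to $\pi$, in particular $\delta$-close. It equals $e$ on $K$, and
$$\psi(m_j)\to e(k)\quad\Longrightarrow\quad m_j\to k.\tag{12}$$

It suffices to find a radial $\sigma$ such that $\psi\sigma^{-1}$ separates $P_\eta$. Indeed, take a second homeomorphism $\chi'$ from Step 2. As $\chi'$ approaches $q$, the map $\pi\chi'^{-1}$ approaches $p$. Hence $\pi\chi'^{-1}\chi g\sigma^{-1}$ approaches $\psi\sigma^{-1}$, and $\chi'^{-1}\chi g\sigma^{-1}\in\mathcal G$.

By (12), there are open neighbourhoods $V_n$ of $A$, with $\overline{V_{n+1}}\subset V_n$, such that:

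(i) each point of $V_0$ has a neighbourhood whose $\psi$-preimage lies in $\{[k,\lambda]:\lambda>1/2,\ \rho(k,k_0)<\tau(k_0)^2\}$ for some $k_0\in K$;

(ii) if $\psi[k,\lambda]\in V_{n+1}$ and $\lambda'\ge\lambda$, then $\psi[k,\lambda']\in V_n$.

Let $\mu=\sum_{n\ge1}\mu_n$, where $\mu_n$ is a Urysohn function equal to $1$ on $V_{n+1}$ and to $0$ outside $V_n$. Then $\mu:Y\to[0,\infty]$ is continuous. By (ii), $\mu(\psi[k,\lambda])$ never drops by more than $2$ as $\lambda$ increases. Define
$$\ell(k,\lambda)=\min\{1,\tau(k)\mu(\psi[k,\lambda])\},$$
$$\ell^+(k,\lambda)=(1-\tau(k))\max_{\lambda'\le\lambda}\ell(k,\lambda')+\tau(k)\lambda,$$
$$\sigma_k(\lambda)=\max\{\delta(y)\lambda,\ \ell^+(k,\lambda)\}.$$
Then $|\ell^+-\ell|\le3\tau$. The function $\sigma_k(\lambda)$ is jointly continuous and strictly increasing in $\lambda$. It equals $\delta(y)\lambda$ for $\lambda\le1/2$, and equals $1$ for $\lambda=1$. So it defines a radial homeomorphism $\sigma$.

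Let $w\in Y$, and consider the points $m=[k,\lambda]$ with $\psi(m)$ in a small neighbourhood of $w$. Their coordinates $y$ lie within $2\delta(w)$ of $w$. If $w\notin\overline{V_1}$, then $\ell=0$ at these points, so $\sigma m$ lies within $15\delta(w)$ of $(w,o)$.

Otherwise take $k_0$ from (i), and put $\tau_0=\tau(k_0)$ and $\ell_0=\min\{1,\tau_0\mu(w)\}$. For the points in question,
$$|\tau(k)/\tau_0-1|\le\tau_0/100,\qquad\tau_0\le1.1\,\delta(w),\qquad|\ell^+-\ell_0|\le5\tau_0.$$
If $\ell_0\le7\delta(w)$, then $\sigma m$ again lies within $15\delta(w)$ of $(w,o)$. If $\ell_0>7\delta(w)$, then $\sigma_k(\lambda)=\ell^+$, and $\sigma m$ lies within $6\tau_0$ of $[k_0,\ell_0]$.

In every case, all the points $\sigma m$ lie within $0.15\,\eta(m_0)$ of a single point $m_0$. No two of them form a pair in $P_\eta$, so $\psi\sigma^{-1}$ separates $P_\eta$. □

## 4. Slice convergence and homeomorphisms of subdifferentials

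Theorem 3.7 describes the graphs as abstract spaces. To describe their position in $E$ we need one more lemma.

**Lemma 4.1.** *If $t\mapsto f_t$ is slice continuous, then $Y=\{(t,z):z\in\partial f_t\}$ is thin in $T\times E$.*

**Proof.** By Dugundji's theorem, the unit ball of $X$ retracts onto its sphere. Extend this retraction by the identity to a map $\xi:X\to\{\|p\|\ge1\}$. A partition of unity gives a continuous $j:\{\|p\|\ge1\}\to B_{X^*}$ with $\langle j(p),p\rangle\ge1/2$.

Let $\delta$ be a gauge on $T\times E$. By (M), choose a continuous $y=y(t,w)$ with $\Phi_{t,w}(y)\le\delta^2/8$, and write $w-y=(p,p^*)$. Then
$$\langle p^*,p\rangle\le\delta^2/8-\|p\|^2/2,\qquad\|p^*\|\le\|p\|+\delta/2.$$
With $\theta=\min\{1,(\|p\|/\delta-1)_+\}$, put
$$v=\Big(\delta\,\xi(p/\delta),\ \theta p^*-(1-\theta)\delta\,j(\xi(p/\delta))\Big),\qquad w'=y+v.$$
Then $|w'-w|\le5\delta$ and $c(v)\le-3\delta^2/8$.

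Suppose that $(t_n,w_n')\to(t,z)\in Y$, and let $z_n=R_{t_n}z$, so that $z_n\to z$. By (3), the sequence $y_n$ is bounded. By (2), $c(z_n-y_n)\ge-\delta_n^2/8$. Since $z_n-y_n-v_n\to0$, it follows that $\delta_n\to0$, contrary to (8). □

**Theorem 4.2.** *Let $X$ be an infinite dimensional Banach space with $\operatorname{dens}X=\operatorname{dens}X^*$. Let $T$ be separable metrizable and $t\mapsto f_t\in\Gamma(X)$ slice continuous.*

(1) *For every continuous $\varepsilon:T\to[0,\infty)$, there is a homeomorphism of $T\times X$ onto $\{(t,z):z\in\partial_{\varepsilon(t)}f_t\}$ which preserves $t$.*

(2) *There is a homeomorphism $(t,z)\mapsto(t,G_tz)$ of $T\times X\times X^*$ such that $G_t(X\times\{0\})=\partial f_t$ for all $t$.*

**Proof.** Part (1) follows from Proposition 2.3, Theorem 3.7 and (H1).

For (2), let $Y$ be as in Lemma 4.1. Apply Theorem 3.7 to the admissible set $T\times E$ and its thin subset $Y$. The pair $(T\times E,Y)$ is then homeomorphic over $T$ to $(T\times E\times H,\ Y\times\{0\})$. Since $Y$ is homeomorphic to $T\times H$ over $T$, Lemma 3.6(a) and (H1) identify this pair with $T\times(H\times H,\ H\times\{0\})$. Finally, use (H1) to replace the two factors by $X$ and $X^*$. □

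We can now strengthen the theorem of Attouch and Beer.

**Theorem 4.3.** *Let $X$ be as in Theorem 4.2 and let $f,f_n\in\Gamma(X)$. The following are equivalent:*

(1) *there are constants $a_n$ such that $f_n-a_n$ is slice convergent to $f$;*

(2) *there are homeomorphisms $h_n$ of $X\times X^*$ with $h_n(\partial f)=\partial f_n$, such that $h_n$ and $h_n^{-1}$ tend to the identity uniformly on compact sets.*

**Proof.** If (1) holds, apply Theorem 4.2(2) with $T=\mathbb N\cup\{\infty\}$ and take $h_n=G_nG_\infty^{-1}$.

If (2) holds, then $\partial f_n\to\partial f$ in the Kuratowski–Painlevé sense. Fix $(x,x^*)\in\partial f$, and put $(x_n,x_n^*)=h_n(x,x^*)$ and $a_n=f_n(x_n)-f(x)$. By [2], graph convergence, together with convergence of the function values along one convergent sequence of graph points, implies slice convergence. □

**Remark 4.4.** If $X^*$ is separable, the slice topology is separable and metrizable [5], [6]. Theorem 4.2 then applies with $T=\Gamma(X)\times[0,\infty)$. So on $c_0$, for example, one continuous system of coordinates serves all ε-subdifferentials of all functions in $\Gamma(X)$.

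## 5. Attouch–Wets convergence and homeomorphisms of subdifferentials

For Attouch–Wets convergence we must control how far the homeomorphisms move points.

**Proposition 5.1.** *There are absolute constants $C_1,\theta_0>0$, with $C_1\theta_0\le1/2$, having the following property. Let $X$ be as in Theorem 4.2, and let $Y=\partial_\varepsilon f$ and $Y'=\partial_{\varepsilon'}g$, where $f,g\in\Gamma(X)$ and $\varepsilon,\varepsilon'\ge0$. Let $\delta:E\to(0,\infty)$ be $\theta_0$-Lipschitz, and suppose that*
$$\operatorname{dist}(\cdot,Y')\le\delta\ \text{ on }Y,\qquad\operatorname{dist}(\cdot,Y)\le\delta\ \text{ on }Y'.$$
*Then there is a homeomorphism $h:Y\to Y'$ with $|hz-z|\le C_1\delta(z)$. If $\varepsilon=\varepsilon'=0$, it extends to a homeomorphism of $E$ satisfying the same bound.*

The inverse then satisfies $|h^{-1}z-z|\le2C_1\delta(z)$.

**Proof.** By Lemma 3.5, each point of $\Lambda$ has coordinates $(z,v)\in Y\times\Lambda$ and $(z',v')\in Y'\times\Lambda$. From (10), (11) and (R),
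$$\max\{|z'-z|,\|v'\|\}\le400(\|v\|+\delta(z)),$$
and symmetrically. Put $\alpha=\|v\|/\delta(z)$, $\beta=\|v'\|/\delta(z')$ and $L=2000$. If $\theta_0$ is small enough, then for $1\le a\le L^8$,
$$\alpha\le a\ \Longrightarrow\ \beta<La,\quad|z'-z|\le La\,\delta(z),\quad\tfrac12\le\frac{\delta(z')}{\delta(z)}\le2,\tag{13}$$
and symmetrically.

Let $P$ multiply $v$ by $L^3$, keeping $z$ fixed, and let $Q$ multiply $v'$ by $L^3$, keeping $z'$ fixed. Let $P_0$ be a radial homeomorphism in $v$ which equals $P$ for $\alpha\le1$ and the identity for $\alpha\ge L^4$. Let $Q_0$ be a radial homeomorphism in $v'$ which equals the identity for $\beta\le L$ and $Q$ for $\beta\ge L^2$.

By (13), $G=P_0Q_0P^{-1}$ is the identity on $U=\{\alpha\le L^3\}$ and equals $QP^{-1}$ on $\{\alpha\ge L^6\}$. In particular $G(PU)=QU$ and $U\subset\operatorname{int}QU$. Let $J$ be the identity on $U$, and put
$$J=Q^nGP^{-n}\quad\text{on }P^{n+1}U\setminus\operatorname{int}P^nU,\qquad n\ge0.$$
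These definitions agree on overlaps. They map the $n$th shell homeomorphically onto $Q^{n+1}U\setminus\operatorname{int}Q^nU$. The interiors of the sets $P^nU$ cover $\Lambda$, as do those of the sets $Q^nU$. So $J$ is a homeomorphism of $\Lambda$.

The maps $P,P_0$ preserve $z$, and $Q,Q_0$ preserve $z'$. While $G$ acts on a point of $PU$, the value of $\alpha$ never exceeds $L^8$. Three applications of (13) therefore give
$$|z'(Jm)-z(m)|\le L^{10}\delta(z(m)).$$
By Theorem 3.7, there are homeomorphisms $\chi:Y\times\Lambda\to Y$ and $\chi':Y'\times\Lambda\to Y'$ which are $\delta$-close to the projections. Then $h=\chi'J\chi^{-1}$ moves each $z$ by at most $C\delta(z)$, with $C$ absolute. We may assume that $C\theta_0\le1/2$.

Now let $\varepsilon=\varepsilon'=0$. By Lemma 4.1, $Y\cup Y'$ is thin in $E$. Theorem 3.7 gives a homeomorphism $\chi_0:E\times(E\times\mathbb R\times H)\to E$, $\delta$-close to the projection, with $\chi_0(z,0)=z$ on $Y\cup Y'$. Define
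$$\Theta(z,s)=\big((1-s)z+s\,hz,\ s(1-s)z,\ s,\ 0\big),\qquad(z,s)\in Y\times[0,1].$$
Since $C\theta_0\le1/2$, a bound on the first coordinate bounds $z$ and $hz$. As in Step 1 of Theorem 3.7, it follows that $\Theta$ is a closed embedding.

Apply Lemma 3.6(b), taking for $O_z$ the points whose first coordinate is at distance less than $2C\delta(z)$ from $z$. Then subtract $1$ from the real coordinate and conjugate by $\chi_0$. The result extends $h$ and moves points by at most an absolute multiple $C_1$ of $\delta$. Finally, decrease $\theta_0$ so that $C_1\theta_0\le1/2$. □

The first consequence is a bijective Brøndsted–Rockafellar theorem.

**Corollary 5.2.** *Let $X$ be as in Theorem 4.2, $f\in\Gamma(X)$ and $\varepsilon,\lambda>0$. There is a homeomorphism $(x,x^*)\mapsto(y,y^*)$ of $\partial_\varepsilon f$ onto $\partial f$ such that*
$$\|y-x\|\le4C_1\varepsilon/\lambda,\qquad\|y^*-x^*\|\le4C_1\lambda.$$

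**Proof.** Multiply the norm of $X$ by $\lambda/\sqrt\varepsilon$. By (5), Proposition 5.1 applies with $\delta=4\sqrt\varepsilon$. □

Attouch–Wets convergence gives no information at infinity, so we first truncate the functions. Let $\iota_b$ be the indicator function of the closed ball of radius $b$ about $0$ in $X$.

**Lemma 5.3.** *Let $g\in\Gamma(X)$ with $(0,0)\in\partial g$, and let $b,\eta>0$. There is a homeomorphism of $E$ taking $\partial g$ onto $\partial(g+\iota_b)$ which, together with its inverse, moves the points with $|z|\le b/4$ by at most $\eta$.*

**Proof.** Put $g_\lambda=g+\frac\lambda2(\|\cdot\|-b)_+^2$ and $g_\infty=g+\iota_b$. For small $\eta'>0$ let
$$\delta(z)=\eta'+\theta_0(|z|-b/2)_+.$$
All the graphs $\partial g_\lambda$ coincide over $\|x\|<b$.

Consider a graph point $z=(x,x^*)$ with $\|x\|\ge b$, so that $\delta(z)\ge\theta_0|z|/2$. By the sum rule, $x^*=p+\mu j$, where $p\in\partial g(x)$, $\mu\ge0$, and $j$ is a unit functional norming $x$. For finite $\lambda$ we have $\mu=\lambda(\|x\|-b)$. Since $\langle p,x\rangle\ge0$, we always have $\mu\le\|x^*\|$.

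Changing only $\mu$, we see that $\partial g_\lambda$ and $\partial g_{\lambda'}$ satisfy the hypothesis of Proposition 5.1 whenever $|\lambda-\lambda'|\le\theta_0/2$.

We next compare $g_\lambda$, for $\lambda\ge1$, with $g_\infty$. If $z\in\partial g_\infty$, the inequality $\frac\lambda2s^2\ge\mu s-\frac{\mu^2}{2\lambda}$ gives $d_{g_\lambda}(z)\le|z|^2/\lambda$. If $z\in\partial g_\lambda$, put $\bar x=bx/\|x\|$. Then $\|x-\bar x\|\le|z|/\lambda$, and $g(\bar x)\le g(x)$ because $0$ minimizes $g$. Hence $d_{g_\infty}(\bar x,x^*)\le|z|^2/\lambda$. In both cases, (5) places $z$ within $5|z|/\sqrt\lambda$ of the other graph. So Proposition 5.1 applies for $\lambda=100/\theta_0^2$.

We can thus pass from $g_0$ to $g_\infty$ in an absolute number of steps. Each step, and its inverse, moves the points with $|z|\le b/2$ by at most $2C_1\eta'$. It remains to take $\eta'$ small enough. □

**Theorem 5.4.** *Let $X$ be as in Theorem 4.2 and let $f,f_n\in\Gamma(X)$. The following are equivalent:*

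(1) *there are constants $a_n$ such that $f_n-a_n$ converges to $f$ in the Attouch–Wets sense;*

(2) *there are homeomorphisms $h_n$ of $X\times X^*$ with $h_n(\partial f)=\partial f_n$, such that $h_n$ and $h_n^{-1}$ tend to the identity uniformly on bounded sets.*

**Proof.** (1) ⇒ (2). We use two known facts. First, Attouch–Wets convergence implies bounded Hausdorff convergence of the subdifferentials [3]. Second, it is preserved by convergent translations, by adding convergent continuous affine functions, and by adding the indicator of a ball whose interior meets the domain of the limit [4], [6].

Translating the graphs by a convergent sequence, we may assume that they all contain $(0,0)$. Fix $b,\eta>0$. Then $Z_n=\partial(f_n+\iota_b)$ converges to $Z=\partial(f+\iota_b)$ in the bounded Hausdorff sense. These graphs lie over $\|x\|\le b$, and their ranges are dense in $X^*$ by (5). So every point of one of them is at distance at most $2b$ from any other. It follows that, for large $n$, Proposition 5.1 applies to $Z$ and $Z_n$ with
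$$\delta(z)=\eta+\theta_0(|z|-b)_+.$$

Combine this with Lemma 5.3 for $f$ and for $f_n$. For small $\eta$ and all large $n$, we obtain a homeomorphism of $E$ taking $\partial f$ onto $\partial f_n$ which, with its inverse, moves the points with $|z|\le b/8$ by at most $(2C_1+2)\eta$. Now let $b\to\infty$ and $\eta\to0$ slowly with $n$. For the finitely many remaining indices use Theorem 4.2(2).

(2) ⇒ (1). By the theorem of Beer and Théra [7], it suffices to find $a_n$ such that the triples $(x,f(x),x^*)$, $(x,x^*)\in\partial f$, are approximated uniformly on bounded sets by the corresponding triples for $f_n-a_n$.

Fix $z=(x,x^*)\in\partial f$, and define $a_n$ from $h_nz$ as in Theorem 4.3. Let $z'=(x',x'^*)$ range over a bounded subset of $\partial f$. By the Hahn–Banach theorem there are uniformly bounded $u,u'\in X^*$ with $r(z-(0,u))=r(z'-(0,u'))=0$. Put
$$w_i=\Big(0,\ u+\frac iN(u'-u)\Big),\qquad0\le i\le N.$$
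By (3), (4) and (5), there are uniformly bounded points $z_i=(x_i,x_i^*)\in\partial f$ with $z_0=z$, $z_N=z'$ and $r(z_i-w_i)\le N^{-2}$. Applying (1) to consecutive differences $z_i-w_i$ and summing, we get
$$\sum_ic(z_{i+1}-z_i)\le\frac{\langle u'-u,x'-x\rangle+2}N.$$

The number $f(x')-f(x)$ lies between
$$\sum_i\langle x_i^*,x_{i+1}-x_i\rangle\quad\text{and}\quad\sum_i\langle x_{i+1}^*,x_{i+1}-x_i\rangle,$$
and these sums differ by $O(1/N)$. The increment of $f_n$ along the chain $h_nz_i$ lies between the analogous sums. For fixed $N$, those converge to the sums above, uniformly in $z'$. Hence the value of $f_n-a_n$ at the first coordinate of $h_nz'$ tends to $f(x')$, uniformly in $z'$. □

We conclude by showing that the hypotheses on $X$ cannot be weakened.

**Theorem 5.5.** *For an infinite dimensional normed space $X$, the following are equivalent:*

(1) *$X$ is complete and $\operatorname{dens}X=\operatorname{dens}X^*$;*

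(2) *the graphs $\partial f$, $f\in\Gamma(X)$, are all homeomorphic;*

(3) *the equivalence in Theorem 4.3 holds in $X$;*

(4) *the equivalence in Theorem 5.4 holds in $X$.*

**Proof.** We have shown that (1) implies the other assertions.

The sequences $\|\cdot\|/n$ and $n\|\cdot\|$ converge in the Attouch–Wets sense to $0$ and to the indicator of $\{0\}$ respectively. All their subdifferentials are homeomorphic to $\partial\|\cdot\|$. So each of (2), (3) and (4) implies that $X\times\{0\}$ is homeomorphic to $\{0\}\times X^*$.

It follows that the two densities agree and that $X$ is completely metrizable. Then $X$ is a dense $G_\delta$ subset of its completion. By Baire's theorem it meets each of its translates there, so it equals its completion. □

**Question.** The separability of $T$ is used for the counting argument in Lemma 3.3. Does Theorem 4.2 hold for nonseparable $X$ and every metrizable $T$, in particular for all of $\Gamma(X)$ with the Attouch–Wets topology?
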